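\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\CD}{{}^{C}\!\mathcal{D}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hd}[1]{\par\medskip\emph{#1:}}
\newcommand{\qed}{\hfill$\square$}

\title{The Gain Needed for Smooth Sign Compensation of Bounded Disturbances in Scalar Systems of Fractional Order Between One and Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a scalar Caputo system of order $\alpha\le1$, a smoothed sign term of gain $k$ rejects every disturbance of size $D\le k$. Li, Wen and Zou base an adaptive controller on this rule and ask about orders above one. We show that the rule fails for every $1<\alpha<2$, and we find how much more gain is needed. For the one-stage loop with constant gain, a vanishing boundary layer and disturbances eventually bounded by $D$, let $\kappa(\alpha)$ be the critical value of $k/D$ for asymptotic tracking. Then $\kappa(\alpha)-1$ equals $\frac{\alpha-1}{2-\alpha}2^{-1/(\alpha-1)}$ up to absolute constant factors. The lower bound comes from an explicit oscillation. It is asymptotically exact as $\alpha\to2$, and it gives $\kappa(\alpha)-1$ within a factor $\pi/2+o(1)$ as $\alpha\to1$. Above our sufficient gain, an exponentially shrinking layer gives exponential convergence and the pure sign law gives finite-time convergence. When $D$ is unknown, a first-order adaptive law achieves tracking in the same loop with bounded signals.
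\end{abstract}

\section{Introduction}

Fractional-order models describe plants whose response depends on their whole history \cite{podlubny,samko}. For Caputo orders $\alpha\le1$, the derivative of a quadratic function obeys a simple inequality \cite{aguila}. This allows Lyapunov designs such as adaptive backstepping to be carried over from the integer-order theory, see for example \cite{liu,sheng}. The inequality fails for $\alpha>1$.

Bounded disturbances are usually compensated by a sign term, which causes chattering. Li, Wen and Zou \cite{source} use instead the smooth function $sg(z,\epsilon)=z/\sqrt{z^2+\epsilon^2}$ of \cite{zuo}, with $\epsilon=e^{-at}$, multiplied by an estimate of the disturbance bound $D$. The rule behind this design is that a gain equal to $D$ is enough. They close by asking whether their protocol extends to $\alpha>1$.

The closest earlier work concerns relay systems. Periodic motions of relay loops are classically found from the response to a square wave \cite{tsypkin}, and non-integer relative degrees are discussed in \cite{boiko}. Without a disturbance, such motions can be excluded by observing that a relay does no net work over a cycle; a recent integer-order instance is \cite{frequency}. Mu\~noz-V\'azquez, Parra-Vega and S\'anchez-Orta \cite{mv1,mv2} study a disturbed relay loop of order between one and two. They give sufficient gains for finite-time convergence when the memory of the fractional operator is reset at zero crossings. A reset is not available when the memory belongs to the plant. For the loop without resets, we know of no earlier lower bound on the gain other than $D$, and of no matching upper bound.

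In this paper we study the one-stage loop of \cite{source} with a constant gain $k$, for $1<\alpha<2$ and for bounded disturbances that satisfy $|d|\le D$ at all large times. The main contribution is that the critical ratio $\kappa(\alpha)$ of $k$ to $D$ satisfies
\begin{equation}\label{main}
C_1\,\frac{\alpha-1}{2-\alpha}\,2^{-1/(\alpha-1)}\le\kappa(\alpha)-1\le C_2\,\frac{\alpha-1}{2-\alpha}\,2^{-1/(\alpha-1)},\qquad 1<\alpha<2,
\end{equation}
with absolute constants $C_1,C_2>0$. Thus an excess gain is needed at every such order, although near $\alpha=1$ it is smaller than any power of $\alpha-1$. At the other end, $(2-\alpha)\kappa(\alpha)\to\pi^2/(14\zeta(3))$. A weaker lower bound, still above one, holds from rest with $|d|\le D$ at all times. It applies to every compensation term that has the sign of the error, so no other smoothing or adaptive law of this kind removes the excess. The upper bounds adapt two ideas from nonlocal partial differential equations: the modulus of continuity method of Kiselev, Nazarov and Volberg \cite{knv}, and compactness followed by iteration over scales, as in \cite{cs}.

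Section 2 contains the preliminaries and the problem. Section 3 constructs the disturbance, derives the upper bounds and states the main results. Section 4 gives examples, and Section 5 concludes.

\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

Unless stated otherwise, $1<\alpha<2$, $\beta=\alpha-1$ and $\nu=\beta/\Gamma(1-\beta)$. The supremum norm is $\|\cdot\|$. Constants $C$ may change from line to line, and inequalities between measurable functions hold almost everywhere.

\hd{Definition 1 \cite{podlubny}} The fractional integral is $I^\alpha f(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}f(s)\,ds$. The Caputo equation $\CD^\alpha z=f$ means $z=z(0)+\dot z(0)t+I^\alpha f$.

\hd{Definition 2 \cite{samko}} For bounded measurable $x$ on $\R$, the Marchaud derivative $\DD^\alpha x$ is the convolution of $x$ with the distribution $t_+^{-1-\alpha}/\Gamma(-\alpha)$. The derivative $\DD^\beta x$ is defined in the same way.

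\medskip
The operator $\DD^\alpha=\frac d{dt}\DD^\beta$ is causal and has symbol $(i\xi)^\alpha$. It takes bounded pointwise convergence to convergence of distributions. On open intervals where $x$ is locally Lipschitz,
\begin{equation}\label{marchaud}
\DD^\beta x(t)=\nu\int_0^\infty\big(x(t)-x(t-s)\big)s^{-\alpha}\,ds.
\end{equation}
On open intervals where $x$ vanishes,
\begin{equation}\label{tail}
\DD^\alpha x(t)=\frac1{\Gamma(-\alpha)}\int_{-\infty}^tx(s)(t-s)^{-1-\alpha}\,ds.
\end{equation}
If $z$ is extended by zero to negative times, then for $t>0$,
\begin{equation}\label{caputo}
\DD^\alpha z=\CD^\alpha z+\frac{z(0)\,t^{-\alpha}}{\Gamma(1-\alpha)}+\frac{\dot z(0)\,t^{-\beta}}{\Gamma(1-\beta)}.
\end{equation}

\hd{Lemma 1} If $c>0$ and $\CD^\alpha z=-cz+w$, then $|z(t)|\le C\big(|z(0)|+|\dot z(0)|+\sup_{[0,t]}|w|\big)$.

\hd{Proof} In terms of Mittag-Leffler functions,
\[
z=z(0)E_{\alpha,1}(-ct^\alpha)+\dot z(0)\,tE_{\alpha,2}(-ct^\alpha)+\big(t^\beta E_{\alpha,\alpha}(-ct^\alpha)\big)*w.
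\]
As $s\to\infty$, $E_{\alpha,\gamma}(-s)=s^{-1}/\Gamma(\gamma-\alpha)+O(s^{-2})$ \cite[Theorem 1.4]{podlubny}. Hence the first two terms are bounded and the kernel is integrable. \qed

\hd{Lemma 2} Let $h=\chi(t)t_+^\beta/\Gamma(\alpha)$, where $\chi$ is a smooth cutoff supported in $[-1,1]$ and equal to $1$ near $0$. There is a smooth $g$, vanishing for $t\le0$, with $|g^{(j)}(t)|\le C_j(1+|t|)^{-2}$ for all $j\ge0$, such that
\begin{equation}\label{param}
\DD^\alpha(h*x)=h*\DD^\alpha x=x+g*x
\end{equation}
for all bounded $x$. Consequently, if $|x|\le M$ on $\R$ and $|\DD^\alpha x|\le B$ on $(-2,2)$, then $\|x\|_{C^{1,\beta}(-1,1)}\le C(M+B)$. The last constant is uniform for $3/2\le\alpha<2$.

\hd{Proof} The function $g=-I^{2-\alpha}\big[((1-\chi)t_+^\beta)''\big]/\Gamma(\alpha)$ is smooth, and $\DD^\alpha h$ is the unit mass at $0$ plus $g$. The decay of $g$ follows from (\ref{tail}) applied to $h$. For the last claim, write $x=h*\DD^\alpha x-g*x$ and use $h'\in L^1$ and $\|h'(\cdot+s)-h'\|_{L^1}\le C|s|^\beta$. \qed

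\subsection{Problem Formulation}

Consider the one-stage plant $\CD^\alpha x_1=u+d$, a reference $r$ with $r$ and $\CD^\alpha r$ bounded, and the error $z=x_1-r$. With a constant gain $k>0$ in place of the estimate of $D$, the control of \cite{source} is $u=\CD^\alpha r-cz-k\,sg(z,\epsilon)$. The closed loop is
\begin{equation}\label{loop}
\CD^\alpha z=-cz-k\,sg(z,\epsilon(t))+d(t).
\end{equation}

\hd{Assumption 1} The constants $c$ and $D$ are positive. The disturbance $d$ is measurable and bounded, and $|d(t)|\le D$ for all large $t$. The function $\epsilon$ is either positive, continuous and nonincreasing with limit zero, or identically zero. In the second case $sg(z,0)=\sign z$, with any measurable choice of values in $[-1,1]$ at times when $z=0$.

\medskip
The problem is to find $\kappa(\alpha)$, defined as the infimum of all $\rho$ with the following property: whenever $k>\rho D$ and Assumption 1 holds, every solution of (\ref{loop}) tends to zero.

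\hd{Remark 1} For $\alpha\le1$, the gain $k=D$ suffices. Indeed, the inequality of \cite{aguila} gives $\frac12\CD^\alpha z^2\le-cz^2+k\epsilon$ for large $t$, and $z\to0$ follows by comparison.

\section{Disturbance Design and Gain Analysis}

\subsection{Disturbance Design}

We first construct a periodic motion of the relay loop, driven by a square wave with the most harmful phase. We then reach it from rest and adjust it to the boundary layer.

\hd{Step 1 (a periodic motion)} Let $\sigma(t)=\sign\sin\pi t$ and
\begin{equation}\label{kzero}
\Phi(t)=\frac4{\pi^{1+\alpha}}\sum_{j=1,3,5,\dots}\frac{\sin(j\pi t-\alpha\pi/2)}{j^{1+\alpha}},\qquad
\kappa_0(\alpha)=\frac{\|\Phi\|}{|\Phi(0)|}.
\end{equation}
Then $\Phi\in C^1$, $\Phi(t+1)=-\Phi(t)$ and $\DD^\alpha\Phi=\sigma$. Put $\phi=\Phi'$. On $(0,1)$,
\begin{equation}\label{phi}
\phi'(t)=\frac2{\Gamma(\beta)}\sum_{j\ge0}(-1)^j(t+j)^{\beta-1},
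\end{equation}
since the antiperiodic extensions of both sides have the Fourier coefficient $2(in\pi)^{-\beta}$ at every odd $n$. This alternating series is positive and its derivative is negative. So $\phi$ is strictly increasing and strictly concave on $[0,1]$, with $\phi(1)=-\phi(0)$. It has one zero $\tau\in(0,1)$, and $\int_0^1\phi>0$. Moreover $\Phi(0)=-\frac12\int_0^1\phi$ and $\Phi(\tau)=-\frac12\int_0^1|\phi|=-\|\Phi\|$. Therefore
\begin{equation}\label{excess}
\kappa_0-1=\frac{2\int_0^\tau|\phi|}{\int_0^1\phi}>0.
\end{equation}

Define $p(t)=\Phi(t+\tau)/\kappa_0-\Phi(t)$, so that $p(0)=p(1)=0$. We have
\[
p''(t)=\begin{cases}\phi'(t+\tau)/\kappa_0-\phi'(t),&0<t<1-\tau,\\ -\phi'(t+\tau-1)/\kappa_0-\phi'(t),&1-\tau<t<1.\end{cases}
\]
Both expressions are negative, so the $C^1$ function $p$ is strictly concave on $[0,1]$. Hence $\sign p=\sigma$, the zeros of $p$ are simple, and
\begin{equation}\label{cycle}
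\DD^\alpha p(t)=-\sign p(t)+\sigma(t+\tau)/\kappa_0.
\end{equation}

\hd{Step 2 (the size of $\kappa_0$)} By (\ref{kzero}), $\kappa_0$ is continuous in $\alpha$. Over odd $j$ we have $\sum j^{-3}=7\zeta(3)/8$ and $\max_t\sum j^{-3}\sin j\pi t=\pi^3/32$. Thus
\begin{equation}\label{ktwo}
(2-\alpha)\kappa_0(\alpha)\to\frac{\pi^2}{14\zeta(3)}\qquad(\alpha\to2).
\end{equation}

Now let $\beta\to0$. By (\ref{phi}), $\frac12\Gamma(\alpha)\phi(t)=t^\beta-A(t)$ on $[0,1]$, where
\[
A'(t)=\beta\sum_{j\ge1}(-1)^{j-1}(t+j)^{\beta-1}\in[0,\beta],\qquad A(0)+A(1)=1.
\]
The series converges uniformly for $\beta\le1/2$. By Wallis' product, $\beta^{-1}\int_0^1A'\to\sum_{j\ge1}(-1)^{j-1}\log\frac{j+1}j=\log\frac\pi2$. Hence $2A(0)=1-\beta\log\frac\pi2+o(\beta)$. The equation $\tau^\beta=A(\tau)=A(0)+O(\beta\tau)$ gives first $\tau\to0$ and then $\tau\sim\frac2\pi2^{-1/\beta}$. Also
\[
\int_0^\tau(A-t^\beta)\,dt=\frac{\beta\tau^{1+\beta}}{1+\beta}+O(\beta\tau^2)\sim\frac{\beta\tau}2,\qquad\int_0^1(t^\beta-A)\,dt\to\frac12.
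\]
So (\ref{excess}) yields
\begin{equation}\label{kone}
\kappa_0(\alpha)-1\sim\frac4\pi\,\beta\,2^{-1/\beta}\qquad(\alpha\to1).
\end{equation}

\hd{Step 3 (starting from rest)} For every $\mu>0$ we construct $x$ on $[0,\infty)$ with $x(0)=\dot x(0)=0$ and
\begin{equation}\label{chirp}
|x|\le\mu,\qquad|\CD^\alpha x+\sign x|\le1/\kappa_0+\mu.
\end{equation}
It has countably many zeros, and for large $t$ it is a rescaled translate of $p$.

Fix a smooth $T_0$ with $0\le T_0'\le1$, $T_0(s)=s$ near $0$ and $T_0(s)=1$ for large $s$. For small $\varrho>0$, put
\[
T(t)=T_0(\varrho t),\qquad\theta(t)=\int_1^t\frac{ds}{T(s)},\qquad x=T^\alpha p(\theta).
\]
The derivative $v=\dot x=T^\beta\big(p'(\theta)+\alpha\dot Tp(\theta)\big)$, extended by zero, is locally absolutely continuous. Thus $\CD^\alpha x=\DD^\beta v$, and (\ref{marchaud}) applies at all but countably many $t$.

In that integral substitute $y=\theta(t)-\theta(t-s)$ for $0<s<t$. Since $0\le\dot T\le\varrho$, we have $e^{-\varrho y}\le T(t-s)/T(t)\le1$. Using also $|T\ddot T|\le C\varrho^2$, we obtain for $y\le1/\varrho$, uniformly in $t$,
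\begin{align*}
v(t)-v(t-s)&=T(t)^\beta\big[p'(\theta(t))-p'(\theta(t)-y)+O(\varrho y)\big],\\
s^{-\alpha}\,ds&=T(t)^{-\beta}\big(1+O(\varrho y)\big)y^{-\alpha}\,dy.
\end{align*}
The error terms contribute $O(\varrho^\beta)$. So does the rest of the integral, where $s\ge T(t)/(2\varrho)$ and $|v|\le CT(t)^\beta$. Hence $\CD^\alpha x(t)=(\DD^\alpha p)(\theta(t))+O(\varrho^\beta)$. By (\ref{cycle}), the second bound in (\ref{chirp}) holds for small $\varrho$. Replacing $x$ by $\lambda^{-\alpha}x(\lambda t)$ with $\lambda$ large preserves that bound and gives the first.

\hd{Step 4 (the boundary layer)} Fix this $x$ and a positive $\epsilon$ as in Assumption 1. For every $s>0$ we construct $y$ with zero initial data and bounded $\CD^\alpha y$ such that
\begin{equation}\label{layer}
\|y\|\le s,\qquad|\CD^\alpha y+sg(x+y,\epsilon)-\sign x|\le Cs\quad\text{for large }t,
\end{equation}
where $C$ does not depend on $s$.

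Since the zeros of $p$ are simple, there are $B$ and $t_0$ such that, for all $s>0$, the set $\{|x|\le s\}$ has measure at most $Bs$ in every unit interval beyond $t_0$. Choose the support of $h$ in Lemma 2 so short that $\|h\|\le1/(8B)$. Choose $t_1>t_0$ with $\epsilon(t_1)\le Bs^2$. The Volterra equation
\[
y=h*e,\qquad e=1_{[t_1,\infty)}\big(\sign x-sg(x+y,\epsilon)\big),
\]
has a global continuous solution, because its nonlinearity is bounded and is Lipschitz on bounded time intervals.

As long as $|y|\le s$, we have $|e|\le\epsilon/s\le Bs$ where $|x|>2s$, and $|e|\le2$ elsewhere. Here we used
\begin{equation}\label{sg}
|sg(z,\epsilon)-\sign z|\le\epsilon/|z|.
\end{equation}
So the integral of $|e|$ over each unit interval is at most $5Bs$, which gives $|y|\le5s/8$. By continuity, these bounds hold for all time. Finally, $\CD^\alpha y=e+g*e$ by (\ref{param}), and $|g*e|\le Cs$ by the decay of $g$. This proves (\ref{layer}).

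\subsection{Gain Analysis}

For the upper bounds we study the motions that remain after the initial data and the boundary layer have faded. Let $k>D>0$ and $c,\delta\ge0$. For a bounded $x$ on $\R$, we say that (\ref{incl}) holds on an interval if $x$ is continuous there and $f=\DD^\alpha x$ satisfies
\begin{equation}\label{incl}
|f+cx|\le k+D,\qquad\text{and}\qquad|f+cx+k\sign x|\le D\ \text{ where }|x|>\delta.
\end{equation}

\hd{Definition 3} A \emph{limit motion} is a bounded $x$ that satisfies (\ref{incl}) on $\R$ with $\delta=0$. Let $\kappa_1(\alpha)$ be the supremum of the ratios $k/D$ for which a nonzero limit motion exists for some $c\ge0$.

\medskip
By (\ref{cycle}), $\kappa_1\ge\kappa_0$. We use three further facts.

First, the scaling $x\mapsto\lambda^{-\alpha}x(\lambda t)$ preserves (\ref{incl}), with $c$ and $\delta$ replaced by $\lambda^\alpha c$ and $\lambda^{-\alpha}\delta$.

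Second, suppose that uniformly bounded $x_n$ satisfy (\ref{incl}) on $(-n,n)$ with $\delta_n\to0$ and bounded $c_n$. By Lemma 2, a subsequence converges locally uniformly. The functions $f_n$ converge weakly-$*$ on bounded intervals, so the limit is a limit motion.

Third, for a limit motion the function $v=\dot x$ is bounded and $\beta$-H\"older, the function $U=\DD^\beta x$ is bounded, and
\begin{equation}\label{U}
\dot U=f=\DD^\beta v,\qquad f\sign x\le-(k-D)-c|x|\quad\text{where }x\ne0.
\end{equation}
Hence the components of $\{x\ne0\}$, called \emph{excursions}, have length at most $2\|U\|/(k-D)$.

The first estimate holds at every order. It compares the work of the disturbance with the energy dissipated by the fractional derivative.

\hd{Lemma 3} With $\varsigma=\cos(\pi\beta/2)$, we have $\kappa_1\le1+K$, where
\begin{equation}\label{K}
K(\alpha)=\pi^{1+\beta/2}\Big(\frac2{\nu\varsigma(\alpha+1)(\alpha+2)}\Big)^{1/2}.
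\end{equation}

\hd{Proof} Put $N(w)^2=\frac1{2\pi}\int|\xi|^\beta|\hat w(\xi)|^2d\xi$. By Plancherel's theorem and (\ref{marchaud}),
\begin{equation}\label{planch}
\langle w,\DD^\beta w\rangle=\varsigma N(w)^2=\frac\nu4\iint\frac{|w(t)-w(s)|^2}{|t-s|^\alpha}\,ds\,dt,\qquad|\langle\psi,\DD^\beta w\rangle|\le N(\psi)N(w).
\end{equation}

Let $x$ be a limit motion with $k-D>KD$. Take zeros $t_-<t_+$ of $x$, and set
\[
w=v1_{(t_-,t_+)},\qquad N=N(w)<\infty,\qquad m=\int|w|,\qquad E=\sup_{t\le t_-}(|x|+|v|).
\]
The constants below do not depend on $t_\pm$. On $(t_-,t_+)$ we have $\DD^\beta w=f+e$, where $e(t)=\nu\int_{-\infty}^{t_-}v(s)(t-s)^{-\alpha}ds$. A direct estimate and an integration by parts give
\[
|e(t)|\le CE\min\{(t-t_-)^{-\beta},(t-t_-)^{-\alpha}\},
\]
so $\int|e|\le CE$. Similarly $\DD^\beta w$ is integrable beyond $t_+$. It has no singular part at $t_\pm$, being the derivative of a continuous function. By mollification, the pairings in (\ref{planch}) are therefore ordinary integrals for the bounded, compactly supported functions used below.

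We have $\int w\,(cx+k\sign x)=0$, and $v=0$ almost everywhere on $\{x=0\}$. Hence
\begin{equation}\label{e1}
\varsigma N^2\le Dm+CE.
\end{equation}

Let $J_j=(t_j,t_j+T_j)$ be the excursions in $(t_-,t_+)$. Put $m_j=\int_{J_j}|v|$ and $S=\sum T_j^\alpha<\infty$. Since $v$ has mean zero on $J_j$, we have $T_jm_j\le\iint_{J_j^2}|v(t)-v(s)|$. By the Cauchy--Schwarz inequality,
\[
\frac{m_j^2}{T_j^\alpha}\le\frac2{(\alpha+1)(\alpha+2)}\iint_{J_j^2}\frac{|v(t)-v(s)|^2}{|t-s|^\alpha}\,ds\,dt.
\]
Summing and using that inequality again gives
\begin{equation}\label{e2}
m\le\Big(\frac{8\varsigma}{\nu(\alpha+1)(\alpha+2)}\Big)^{1/2}S^{1/2}N.
\end{equation}

To bound $S$, let $\psi_j=-T_j^\beta\sin(\pi(t-t_j)/T_j)\sign x$ on $J_j$, and $\psi_j=0$ elsewhere. Then $N(\psi_j)^2\le\|\psi_j\|_{L^2}^{2-\beta}\|\psi_j'\|_{L^2}^\beta=\pi^\beta T_j^\alpha/2$. For $\psi=\sum\psi_j$, at most two terms contribute to $\psi(t)-\psi(s)$. So the double integral in (\ref{planch}) gives $N(\psi)^2\le\pi^\beta S$. By (\ref{U}),
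\[
\frac2\pi(k-D)S\le\int\psi f\le\pi^{\beta/2}S^{1/2}N+CE.
\]
Solving for $S^{1/2}$ and substituting in (\ref{e2}), we obtain
\[
m\le\frac K{k-D}\,\varsigma N^2+CE^{1/2}N.
\]
Since $KD<k-D$, this and (\ref{e1}) give $N^2\le CE$ and then $m\le CE$.

The zeros $t_\pm$ can be sent to $\pm\infty$, so $v\in L^1(\R)$. As $v$ is uniformly continuous and the excursions have bounded length, $E\to0$ when $t_-\to-\infty$. Now $m\le CE$ forces $v=0$, and so $x=0$. \qed

\medskip
Near $\alpha=1$ this estimate misses the exponentially small scale in (\ref{kone}). A pointwise argument recovers it.

\hd{Lemma 4} If $\beta\le1/10$, then $\kappa_1-1\le71\beta2^{-1/\beta}$. As $\beta\to0$, $\kappa_1-1\le(2+o(1))\beta2^{-1/\beta}$.

\hd{Proof} Let $x$ be a nonzero limit motion and let $\beta\le1/10$.

\emph{(i) The linear term is small.} We show that $c\|x\|\le4\beta(k+D)$. Assume $c>0$, and scale so that $c\,\Gamma(1-\beta)=1$. Put $M=\|x\|$, $V=\|v\|$ and $B=\Gamma(1-\beta)(k+D)$. Then $\Gamma(1-\beta)|f|\le B+M$.

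Mollify $x$, and apply (\ref{marchaud}) to $v$ along times at which $v$ or $-v$ approaches $\|v\|$. Split $s^{-\alpha}$ into $\min\{1,s^{-\alpha}\}$ and a nonnegative remainder. In the limit the remainder contributes with the favourable sign. The first part gives $\alpha\|v\|$, up to a term that is at most $2\beta M$ after integration by parts. Removing the mollification, we get
\begin{equation}\label{V}
\alpha V\le B+(1+2\beta)M.
\end{equation}

Next write $\Gamma(1-\beta)U=x+E_1-E_2$, where
\[
E_1=\beta\int_0^1\big(x(t)-x(t-s)\big)s^{-\alpha}ds,\qquad E_2=\beta\int_1^\infty x(t-s)s^{-\alpha}ds.
\]
Here $\|E_1\|\le\beta V/(1-\beta)$ and $\|\dot E_2\|\le2\beta M$. By (\ref{U}), the bounded Lipschitz function $y=x+E_1$ satisfies $\dot y\le-x+2\beta M$ where $x>0$. If $y$ exceeded $\|E_1\|+2\beta M$ at some time, it would grow without bound backwards in time. The same holds for $-y$. Hence $M\le2\beta M+2\beta V/(1-\beta)$. With (\ref{V}), this gives
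\[
(1-2\beta)M\le\frac{2\beta}{1-\beta^2}\big(B+(1+2\beta)M\big),
\]
and so $M\le4\beta B$, as claimed.

After dividing $x$ by $k-D$, we therefore have
\begin{equation}\label{b}
|\dot U|\le b:=(1+4\beta)\frac{k+D}{k-D},\qquad\dot U\sign x\le-1\quad\text{where }x\ne0.
\end{equation}

\emph{(ii) A contact pair.} Fix $0<\gamma<1-\beta$ and let $\omega(s)=(1+s/\gamma)^\gamma$. The function $\lambda\omega(s/\lambda)$ increases with $\lambda$, is at least $\lambda$, and tends to zero with $\lambda$. Since $U$ is bounded and nonconstant, there is a least $\lambda>0$ such that $|U(t)-U(t')|\le\lambda\omega(|t-t'|/\lambda)$ for all $t,t'$. Scale so that $\lambda=1$.

Take pairs that violate this bound for $\lambda_n\uparrow1$. Their distances stay in a compact subset of $(0,\infty)$, because $U$ is bounded and Lipschitz. Translate, pass to a limit, and change the sign of $x$ if necessary. This preserves (\ref{b}) and the modulus $\omega$, and it produces $t_0<t_1$ with
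\[
U(t_0)-U(t_1)=\omega(T)=:W\le bT,\qquad T=t_1-t_0.
\]
If $x(t_0)>0$, then $U(t_0-s)-U(t_1)\ge W+s>\omega(T+s)$ for small $s>0$, since $\omega'<1$. If $x(t_1)<0$, then $U(t_0)-U(t_1-s)>W>\omega(T-s)$ for small $s>0$. Both contradict the modulus. Thus $x(t_1)\ge x(t_0)$.

\emph{(iii) The estimate at the contact pair.} Inverting $\DD^\beta$ gives
\[
\frac{\Gamma(\alpha)}{T^\beta}\big(x(t_1)-x(t_0)\big)=\int_0^1U(t_1-Ty)P_1(y)\,dy-\int_0^\infty U(t_0-Ty)P_2(y)\,dy,
\]
where $P_1=\beta y^{\beta-1}$ and $P_2=\beta y^{\beta-1}-\beta(1+y)^{\beta-1}$ are probability densities on the indicated ranges. For compactly supported $x$ this is the usual inversion formula. The general case follows by cutoff and dominated convergence.

Put $q(y)=\min\{bTy,\omega(Ty)\}/W$. Then $U(t_1-Ty)\le U(t_1)+Wq(y)$ and $U(t_0-Ty)\ge U(t_0)-Wq(y)$. By (ii),
\[
1\le\int_0^1qP_1+\int_0^\infty qP_2.
\]
We have $y\le q\le1$ on $[0,1]$ by concavity, and $1\le q\le y^\gamma$ on $[1,\infty)$. Also $\int_1^\infty P_2=\beta\int_0^1(1+y)^{\beta-1}dy$ and $P_2\le\beta(1-\beta)y^{\beta-2}$. It follows that
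\begin{equation}\label{Z}
1\le2\int_0^1qP_1+\beta Z,\qquad Z:=\int_0^1(1-q)\,dy+\frac\gamma{1-\beta-\gamma}.
\end{equation}
Next, $Wq\le\min\{bTy,1\}+\omega(Ty)-1$, and $\omega(s)-1\le\omega(s)-\omega'(s)=s\omega'(s)/\gamma$. Since $bT\ge1$, these give
\[
W\int_0^1qP_1\le1-\frac{(bT)^{-\beta}}\alpha+\frac\beta\gamma(W-1).
\]
With $n=\gamma/\beta-2-\gamma Z$, inequality (\ref{Z}) becomes
\[
\frac2\alpha(bT)^{-\beta}\le1+\beta Z-\frac{n\beta}\gamma(W-1).
\]
Suppose $n>1$. Take logarithms, and use $\log(1+s)\le s$ and $W-1\ge\gamma\log(1+T/\gamma)$. This gives the first inequality in
\begin{equation}\label{bb}
b\ge2^{1/\beta}e^{-1-Z}\,\frac{(1+T/\gamma)^n}T\ge e^{-Z}\Big(1-\frac{3\beta}\gamma-\beta Z\Big)\frac{2^{1/\beta}}\beta.
\end{equation}
The second follows from $\min_{s>0}(1+s)^n/s\ge e(n-1)$.

\emph{(iv) The choice of $\gamma$.} For $\gamma=0.45$ we have $Z\le3/2$ and $n>1$, and (\ref{bb}) gives $b\ge2^{1/\beta}/(25\beta)$. Hence $(k+D)/(k-D)\ge2^{1/\beta}/(35\beta)\ge292$. This implies $k/D-1\le71\beta2^{-1/\beta}$.

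For $\beta\to0$, take $\gamma=\sqrt\beta$. Then $Z\le1$ and $n>1$ for small $\beta$. If $T\le e^{-2}\beta$, the first inequality in (\ref{bb}) gives $b\ge2^{1/\beta}/\beta$. Otherwise $bT/W\ge bT/(1+T)\to\infty$, by the bound on $b$ just proved. Since $q\ge\min\{bTy/W,y^\gamma\}$ on $[0,1]$, we then have $Z\to0$. In both cases $b\ge(1-o(1))2^{1/\beta}/\beta$, uniformly over limit motions. This proves the second claim. \qed

\medskip
Near $\alpha=2$ the loop is almost conservative, and the classical averaging of its energy gives the exact constant.

\hd{Lemma 5} $\limsup_{\alpha\to2}(2-\alpha)\kappa_1(\alpha)\le\pi^2/(14\zeta(3))$.

\hd{Proof} Let $\alpha_n\to2$, and let $x_n$ be nonzero limit motions with $D_n\le\vartheta\nu_nk_n$. Since $\nu_n\sim2-\alpha_n$, it suffices to prove $\vartheta\ge14\zeta(3)/\pi^2$. Rescale amplitude and time so that $\|x_n\|=1$ and $c_n+k_n=1$, and assume $(c_n,k_n)\to(c,k)$. By Lemma 2, the functions $v_n$ are uniformly bounded and uniformly H\"older.

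Fix $S\ge1$ and define
\begin{align*}
H_n(t)&=k_n|x_n|+\frac{c_n}2x_n^2+\frac{\nu_n}2\int_0^Ss^{-\alpha_n}\Big(\int_{t-s}^tv_n^2\Big)ds,\\
Q_n(t)&=\frac12\int_0^S\big(v_n(t)-v_n(t-s)\big)^2s^{-\alpha_n}ds.
\end{align*}
Multiply formula (\ref{marchaud}) for $v_n$ by $v_n(t)$, and use $2A(A-B)=A^2-B^2+(A-B)^2$. The calculation is justified by mollification. Together with (\ref{incl}), it gives
\begin{equation}\label{H}
\dot H_n\le D_n|v_n|-\nu_nQ_n+C\nu_nS^{1-\alpha_n}.
\end{equation}

Translate so that $H_n(0)\ge\sup H_n-\nu_n^2$, and pass to a limit $x$ in $C^1_{\rm loc}$. Then $\ddot x$ is bounded, and $\ddot x=-cx-k\sign x$ where $x\ne0$. So the energy $k|x|+cx^2/2+v^2/2$ is constant. It equals $\lim H_n(0)$, because the measures $\nu_ns^{1-\alpha_n}ds$ on $[0,S]$ tend to the unit mass at $0$. In particular it is at least $k+c/2$. Since $|x|\le1$, the limit is the periodic orbit of amplitude one. Up to translation, it does not depend on $S$.

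Let $P$ be its half-period. Integrate (\ref{H}) over $[-P,0]$ and divide by $\nu_n$. Let $n\to\infty$, using Fatou's lemma, and then let $S\to\infty$. We obtain
\begin{equation}\label{avg}
\vartheta k\int_0^P|v|\,dt\ge\frac12\int_0^P\!\!\int_0^\infty\frac{(v(t)-v(t-s))^2}{s^2}\,ds\,dt.
\end{equation}
Thus $k>0$. Inequality (\ref{avg}) is invariant under rescaling, so we may take $k=1$, $P=\pi$ and $x>0$ on $(0,\pi)$. Then $x=\frac4\pi\sum\frac{\sin jt}{j(j^2-c)}$, summed over odd $j$. Here $0\le c<1$, because the first coefficient is positive. By Parseval's identity and $\int_0^\pi|v|=2x(\pi/2)$, inequality (\ref{avg}) gives
\[
\vartheta\ge\frac\pi2\cdot\frac{\sum j(j^2-c)^{-2}}{\sum(-1)^{(j-1)/2}j^{-1}(j^2-c)^{-1}}\ge\frac\pi2\cdot\frac{7\zeta(3)/8+2y}{\pi^3/32+y},\qquad y=\frac c{1-c}.
\]
For the numerator we used $(1-c)^{-2}\ge1+2y$. The denominator exceeds its value at $c=0$ by an alternating series with decreasing terms, the first of which is $y$. Since $7\zeta(3)/8<2\cdot\pi^3/32$, the last fraction is smallest at $y=0$. Hence $\vartheta\ge14\zeta(3)/\pi^2$. \qed

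\medskip
The last lemma turns the absence of nonzero limit motions into an error bound.

\hd{Lemma 6} Let $k>\kappa_1D$ and $c,M>0$. There are $L$ and $C$ such that, for every $\delta\ge0$, every $x$ with $\|x\|\le M$ that satisfies (\ref{incl}) on $(-L,L)$ has $|x(0)|\le C\delta$.

\hd{Proof} Choose $D'>D$ with $k>\kappa_1D'$. There are $\ell,\delta_0>0$ with the following property. If $\|x\|\le1$ and (\ref{incl}) holds on $(-\ell,\ell)$ with $k$, $D'$, $\delta_0$ and a linear coefficient in $[0,cM]$, then $|x(0)|\le1/2$. Otherwise compactness would produce a nonzero limit motion for $k$ and $D'$.

Put $M_j=M2^{-j}$ and $L_j=L2^{-j/2}$, where $L\ge8\ell M^{1/\alpha}$. Suppose that $|x|\le M_j$ on $[-L_j,L_j]$ for $0\le j\le m$, and that $\delta\le\delta_0M_m$. Then $|x(s)|\le M\min\{1,2s^2/L^2\}$ for $|s|\ge L_m$. Let $\tilde x=x1_{[-L_m,L_m]}$. For $|t|\le\frac78L_m$, formula (\ref{tail}) gives
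\[
|\DD^\alpha(x-\tilde x)(t)|\le CM\int_0^\infty\min\{1,2s^2/L^2\}s^{-1-\alpha}ds\le CML^{-\alpha}.
\]
Fix $L$ so large that this is at most $D'-D$. The choice does not depend on $m$.

Since $\alpha<2$, we have $L_{m+1}+\ell M_m^{1/\alpha}\le\frac78L_m$. So for $|t|\le L_{m+1}$, the property above applies to $s\mapsto\tilde x(t+M_m^{1/\alpha}s)/M_m$. It gives $|x(t)|\le M_{m+1}$. The induction continues until $M_m<\delta/\delta_0$, or forever if $\delta=0$. Therefore $|x(0)|\le\delta/\delta_0$. \qed

\subsection{Main Results}

\hd{Theorem 1} Let $1<\alpha<2$, let $c,k,D>0$, and let $\kappa_0>1$ be given by (\ref{kzero}).
\begin{itemize}
\item[(a)] Suppose $k<\kappa_0D$. For every $\epsilon$ in Assumption 1 there is a disturbance satisfying Assumption 1 for which (\ref{loop}) has a solution that starts from rest and does not tend to zero. If $\epsilon\equiv0$, then $|d|\le D$ at all times.
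\item[(b)] Suppose $k<\frac{2\kappa_0}{\kappa_0+1}D$. There is a function $z$ that starts from rest, does not tend to zero, and has the following property. For every measurable $w$ with $0\le w\sign z\le k$, it solves $\CD^\alpha z=-cz-w+d$ with $|d|\le D$ at all times.
\end{itemize}

\hd{Proof} (a) Take $x$ from Step 3, with $\mu$ so small that $k(1/\kappa_0+(1+c)\mu)<D$. If $\epsilon\equiv0$, set $z=kx$ and define $d$ by (\ref{loop}). Then $|d|\le D$ by (\ref{chirp}). If $\epsilon>0$, take $y$ from Step 4 for the function $\epsilon/k$, set $z=k(x+y)$, and define $d$ in the same way. Then $d$ is bounded. For small $s$, (\ref{layer}) shows that $|d|\le D$ at large times and that $z$ does not tend to zero.

(b) Set $z=kx/2$. Then
\[
d=\tfrac k2\big(\CD^\alpha x+\sign x+cx\big)+\big(w-\tfrac k2\sign z\big),
\]
so $|d|\le\frac k2\big(1/\kappa_0+(1+c)\mu+1\big)$. This is less than $D$ for small $\mu$. \qed

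\hd{Remark 2} Part (b) covers $w=\hat D(t)\,sg(z,\epsilon(t))$ for any causal adaptive law with continuous $\hat D\ge0$. Along the trajectory $z$, either $\hat D$ stays below $k$ and tracking fails, or $\hat D$ reaches $k$ while $|d|\le D$ still holds. A successful law of this form must therefore overestimate the bound for some admissible disturbance.

\hd{Theorem 2} Let $1<\alpha<2$. If Assumption 1 holds and $k>\kappa_1D$, then every solution of (\ref{loop}) satisfies
\begin{equation}\label{rate}
|z(t)|\le C\epsilon(t-L)\quad\text{for all large }t,
\end{equation}
where $C$ and $L$ may depend on the solution. In particular, $z=O(e^{-at})$ if $\epsilon=e^{-at}$, and $z$ vanishes after a finite time if $\epsilon\equiv0$. Moreover
\[
1<\kappa_0(\alpha)\le\kappa(\alpha)\le\kappa_1(\alpha)\le1+K(\alpha),
\]
the two-sided bound (\ref{main}) holds, and
\[
\lim_{\alpha\to2}(2-\alpha)\kappa(\alpha)=\frac{\pi^2}{14\zeta(3)},\qquad
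\frac4\pi\le\liminf_{\alpha\to1}\frac{\kappa(\alpha)-1}{\beta2^{-1/\beta}}\le\limsup_{\alpha\to1}\frac{\kappa(\alpha)-1}{\beta2^{-1/\beta}}\le2.
\]
Bound (\ref{main}) and these limits also hold with $\kappa_1$ in place of $\kappa$.

\hd{Proof} By Lemma 1, $z$ is bounded. Extend it by zero and choose $D'\in(D,k/\kappa_1)$. Take $L$ from Lemma 6 for $D'$ and $M\ge\|z\|$. By (\ref{caputo}) and (\ref{sg}), for large $t$ the function $z(t+\cdot)$ satisfies (\ref{incl}) on $(-L,L)$, with $D'$ in place of $D$ and $\delta=2k\epsilon(t-L)/(D'-D)$. Lemma 6 gives (\ref{rate}), so $\kappa\le\kappa_1$. Theorem 1(a) gives $\kappa\ge\kappa_0$, and Lemma 3 gives $\kappa_1\le1+K$. The limits follow from (\ref{ktwo}), (\ref{kone}) and Lemmas 4 and 5.

Let $F(\alpha)=\beta2^{-1/\beta}/(1-\beta)$. The function $(\kappa_0-1)/F$ is positive and continuous on $(1,2)$ and has positive limits at both ends. So it is bounded below by a positive constant. The function $(\kappa_1-1)/F$ is at most $71$ on $(1,1.1]$ by Lemma 4. On $[1.1,2)$ it is at most $K/F$, which is continuous and has a finite limit at $2$. This proves (\ref{main}). \qed

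\hd{Remark 3} The adaptive law of \cite{source}, $\CD^\alpha\hat D=\eta z\,sg(z,\epsilon)$, has a nonnegative right side. For $\alpha>1$ and $\dot{\hat D}(0)=0$, the estimate therefore grows at least like $t^{\alpha-1}$, unless $z\equiv0$. Lemma 6 supplies a replacement.

\hd{Theorem 3} Let $1<\alpha<2$, and let Assumption 1 hold with $\epsilon$ positive and integrable. Replace $k$ in (\ref{loop}) by $\hat D(t)$, where
\[
\dot{\hat D}=\eta\,sg(z,1)\,sg(z,\epsilon),\qquad\eta>0,\quad\hat D(0)>0.
\]
Then for all initial data and every value of $D$, the signals $z$, $\hat D$ and $u$ are bounded, and $z\to0$.

\hd{Proof} We have $0\le\dot{\hat D}\le\eta\min\{1,|z|\}$. By Lemma 1 the solution is global, and $|z(t)|\le M\hat D(t)$ for some $M$.

Suppose $\hat D\to\infty$. Take $L$ from Lemma 6 for this $M$, the gain $1$ and the disturbance bound $1/(2\kappa_1)$. Put $x(s)=z(t+s)/\hat D(t+L)$ for $-t\le s\le L$, and $x(s)=0$ otherwise. On $(-L,L)$ we have $\hat D(t+s)/\hat D(t+L)\to1$ uniformly as $t\to\infty$, and $\|d\|/\hat D(t+L)\to0$. So for large $t$, $x$ satisfies (\ref{incl}) with these constants and $\delta=4\kappa_1\epsilon(t-L)/\hat D(t+L)$. Lemma 6 gives $|z(t)|\le C\epsilon(t-L)$. Then $\dot{\hat D}$ is integrable, a contradiction.

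Hence $\hat D$, $z$ and $u$ are bounded. By (\ref{caputo}) and Lemma 2, $z$ is uniformly continuous. The function $sg(z,1)\,sg(z,\epsilon(0))$ is uniformly continuous and lies between $0$ and $\dot{\hat D}/\eta$, so it is integrable. The ordinary Barb\u{a}lat lemma gives $z\to0$. \qed

\section{Examples}

The numbers below are rounded values of (\ref{kzero}), (\ref{K}) and the bound in Lemma 4. They do not come from simulations.

\subsection{A Fractional-Order Plant}

For $\alpha=1.05$, a gain slightly above $D$ fails in (\ref{loop}), but $k=1.000004D$ succeeds. For $\alpha=1.1$, the gain $k=1.007D$ succeeds. The loss of the rule $k\ge D$ would thus be hard to see in a simulation at orders close to one.

For $\alpha=1.5$ we have $\kappa_0\approx1.28$ and $1+K\approx5.5$. By Theorem 1(b), no compensation term with the sign of the error and amplitude at most $1.1D$ achieves tracking for all $|d|\le D$, even from rest. For $\alpha=1.9$ we have $\kappa_0\approx5.8$ and $1+K\approx19.2$.

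\subsection{An Integer-Order Plant with a Fractional Controller}

Consider $\dot z=u+\varphi$ with a H\"older disturbance $\varphi=\varphi(0)+I^\beta d$, where $|d|\le D$. This is the type of problem studied in \cite{mv1,mv2}. The continuous control $u=-I^\beta(cz+k\sign z)$, with $c>0$, gives (\ref{loop}) with $\epsilon\equiv0$. By Theorem 2, it rejects $\varphi$ exactly after a finite time, without memory resets, whenever $k>\kappa_1D$. By Theorem 1(a), it fails for some such $\varphi$ whenever $k<\kappa_0D$.

\section{Conclusion}

For the one-stage loop of order $1<\alpha<2$, smooth sign compensation needs a gain strictly above the disturbance bound. The relative excess is of order $\frac{\alpha-1}{2-\alpha}2^{-1/(\alpha-1)}$ over the whole interval, and its leading constant is known exactly as $\alpha\to2$.

Three questions remain. We have not proved that $\kappa=\kappa_0$ at any fixed order. For a positive boundary layer and $2\kappa_0/(\kappa_0+1)\le k/D<\kappa_0$, our disturbance may exceed $D$ on an initial interval, and we do not know whether this is necessary. Finally, the lower bounds restrict any extension of this compensation rule to the class of systems in \cite{source}, which contains the one-stage plant, but the upper bounds are proved for that plant only.

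\begin{thebibliography}{99}
\bibitem{podlubny} I. Podlubny. \emph{Fractional Differential Equations}. Academic Press, 1999.
\bibitem{samko} S. G. Samko, A. A. Kilbas and O. I. Marichev. \emph{Fractional Integrals and Derivatives: Theory and Applications}. Gordon and Breach, 1993.
\bibitem{aguila} N. Aguila-Camacho, M. A. Duarte-Mermoud and J. A. Gallegos. Lyapunov functions for fractional order systems. \emph{Commun. Nonlinear Sci. Numer. Simul.}, 19, 2014.
\bibitem{liu} H. Liu, Y. Pan, S. Li and Y. Chen. Adaptive fuzzy backstepping control of fractional-order nonlinear systems. \emph{IEEE Trans. Syst. Man Cybern. Syst.}, 47, 2017.
\bibitem{sheng} D. Sheng, Y. Wei, S. Cheng and Y. Wang. Adaptive backstepping control for FOS with nonsmooth nonlinearities. arXiv:1901.05588, 2019.
\bibitem{source} X. Li, C. Wen and Y. Zou. Adaptive backstepping control for fractional-order nonlinear systems with external disturbance and uncertain parameters using smooth control. arXiv:2002.00162, 2020.
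\bibitem{zuo} Z. Zuo and C. Wang. Adaptive trajectory tracking control of output constrained multi-rotors systems. \emph{IET Control Theory Appl.}, 8, 2014.
\bibitem{tsypkin} Ya. Z. Tsypkin. \emph{Relay Control Systems}. Cambridge University Press, 1984.
\bibitem{boiko} I. M. Boiko. On relative degree, chattering and fractal nature of parasitic dynamics in sliding mode control. \emph{J. Franklin Inst.}, 351, 2014.
\bibitem{frequency} Frequency content of the sliding variable in relay sliding mode control with first-order actuator dynamics. arXiv:2612.12925, 2026.
\bibitem{mv1} A. J. Mu\~noz-V\'azquez, V. Parra-Vega and A. S\'anchez-Orta. Uniformly continuous differintegral sliding mode control of nonlinear systems subject to H\"older disturbances. \emph{Automatica}, 66, 2016.
\bibitem{mv2} A. J. Mu\~noz-V\'azquez, V. Parra-Vega and A. S\'anchez-Orta. Continuous fractional sliding mode-like control for exact rejection of non-differentiable H\"older disturbances. \emph{IMA J. Math. Control Inform.}, 34, 2017.
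\bibitem{knv} A. Kiselev, F. Nazarov and A. Volberg. Global well-posedness for the critical 2D dissipative quasi-geostrophic equation. \emph{Invent. Math.}, 167, 2007.
\bibitem{cs} L. Caffarelli and L. Silvestre. Regularity results for nonlocal equations by approximation. \emph{Arch. Ration. Mech. Anal.}, 200, 2011.
\end{thebibliography}

\end{document}
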